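# Lifting Lower Bounds from Opaque to Base-Inspecting Transforms of Prioritized Defaults

Claude

*Autonomous unpublished manuscript*

## Abstract

Grosof showed how to replace prioritized propositional defaults by exponentially many parallel ones, in circumscription. He suggested, without a lower bound, that priorities therefore buy conciseness, as defaults themselves do. His transform is *opaque*: it never looks at the base. To establish the suggestion, one must also rule out transforms that analyze the base and rewrite it.

We prove a lifting theorem for such transforms. We require that fixed letters stay fixed, and that the values of any new letters in preferred models be given by formulas counted in the output size. Otherwise the transform is arbitrary, and it need not be efficiently computable. If satisfiability requires size $2^{n^{\Omega(1)}}$, then every polynomial-size transform of this kind, between any two classes of priority orders, can be replaced by a polynomial-size opaque one.

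For these transforms the theorem settles the conciseness question under the weakest possible hypothesis. Measure size by circuits. Then each of the following is possible at polynomial size if and only if NP ⊆ P/poly: eliminating defaults, making totally ordered defaults parallel, and making non-layered priorities layered. For ordinary formulas, the condition is NP ⊆ NC¹/poly.

When the output is clausal, or of any fixed depth, no hypothesis is needed. Two priority layers are then exponentially (by $2^{N^{\Omega(1)}}$) more concise than one, and two columns than any number of layers.

We also give versions for polynomial-time transforms of theories without fixed letters, and for cumulative formalisms other than circumscription.

## 1 INTRODUCTION

**THE PRICE OF ELIMINATING PRIORITIES:**
[Grosof, 1995] transforms any finite set of prioritized propositional defaults into an equivalent parallel set. A chain of $k$ defaults becomes $2^k-1$ defaults. Grosof reads this as a passage from many degrees of confidence to two, and compares it with the passage from two to one, i.e., from defaults to classical logic. He proposes that both passages lose conciseness.

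The second is well understood: polynomial-size classical equivalents would give small circuits for NP [Cadoli et al., 1997]. We know of no matching result for the first. Nor do we know of one for Grosof's other theme, the gap between layered priorities and the non-layered ones that arise in default inheritance.

**WHY THE BASE IS THE DIFFICULTY:**
A transform that works for all bases at once must reproduce the whole preference order. Lower bounds for it are matters of combinatorics. A transform that sees the base need only get the preferred models right, and this can help. Grosof's own inheritance examples save defaults in this way. Elsewhere in non-monotonic logic, a polynomial translation can exist where no modular one does [Gottlob, 1995].

The usual way to bound arbitrary translations is to compare the complexity of reasoning in the two formalisms. That is unavailable here. Model checking is coNP-complete, and inference is $\Pi_2^P$-complete, with or without priorities [Cadoli et al., 2005].

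**PROBLEMS ADDRESSED:**
We construct a polynomial-size base on which inspection is useless if satisfiability is hard enough. From any small rewriting of it, one can read off a transform that is correct for *every* base (Theorem 10). Combinatorial bounds for opaque transforms thus become bounds for base-inspecting ones. This yields the conciseness of priorities and of non-layered priorities (Theorem 13), and unconditional bounds at fixed depth (Theorem 15).

Our rewritings are subject to two restrictions, stated in Definition 1. Fixed letters stay fixed, and new letters take explicitly specified values in preferred models. Grosof's transform meets both. Section 7 discusses how far they can be relaxed.

## 2 PRELIMINARY DEFINITIONS

All formulas are propositional. The letters are divided into *inputs* $U$, which circumscription holds fixed, and *varying* letters $X$. A *theory* $T=(B;E;R)$ has a base $B$, default formulas $E=(E_1,\dots,E_k)$, and a strict partial order $R$ on their indices. Here $R(j,i)$ says that $j$ outranks $i$.

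The *profile* of an assignment $(u,x)$ is $E(u,x)\in\{0,1\}^k$. Following [Grosof, 1991], profiles are partially ordered by

$$p\preceq_R q\quad\text{iff}\quad \forall i.\ \big[\forall j.\ R(j,i)\supset p_j=q_j\big]\supset p_i\le q_i .$$

Write $\prec_R$ for the strict part. For an input assignment $u$, let $T[u]$ be the set of models $x$ of $B(u,\cdot)$ whose profiles are maximal among such models. These are the *preferred* models. The circumscription $PDC(B;E;R;\mathit{fix}\ U)$ holds at $(u,x)$ just when $x\in T[u]$.

We use three kinds of order.

- A *parallel* order is empty. Profiles are compared by inclusion.
- A *layered* order is a sequence of unranked layers, each outranking all later ones. Profiles are compared by inclusion on the first layer where they differ.
- An order with $w$ *columns* is a disjoint union of $w$ chains. Each column of a profile is read as a binary number, and these numbers are compared coordinatewise.

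Size can be measured as *tree size*, or as *circuit size*, where shared subformulas count once. Unless we say otherwise, results hold for either measure, used consistently. The size of a theory is the total size of its formulas plus its number of letters.

**Definition 1 (Simulation)**

Let $T'=(B';W;R')$ have the same inputs as $T$. Let its varying letters be $X$ and possibly some new ones. Let $G(U,X)$ be a tuple of formulas, one per new letter. We say that $T'$, with $G$, *simulates* $T$ if for every $u$,

$$T'[u]=\{(x,G(u,x)) : x\in T[u]\}.$$

The size of the simulation is that of $T'$ plus that of $G$.

Without new letters, this is logical equivalence of the two circumscriptions. No relation is required between $B'$ and $B$, or between $W$ and $E$. The tuple $G$ constrains only preferred models, so the usual abnormality letters are allowed.

A further fixture $F$ can be traded for the defaults $F$ and $\neg F$, placed in parallel or in a new top layer. Our size bounds for parallel and layered targets therefore also cover targets that fix more than the source does.

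**Definition 2 (Opaque Transform; Reduction)**

An *opaque transform* from $R$ to $R'$ is a tuple $H$ of formulas in $k$ letters such that, for all profiles $p,q$,

$$p\prec_R q\quad\text{iff}\quad H(p)\prec_{R'}H(q).$$

A class $\mathcal R$ of orders *reduces* to a class $\mathcal R'$ if every theory with order in $\mathcal R$ has a simulation with order in $\mathcal R'$, of size bounded by a fixed polynomial in the size of the theory. It reduces *opaquely* if every $R\in\mathcal R$ has an opaque transform to a member of $\mathcal R'$, of size bounded by a fixed polynomial in $k$.

If $H$ is opaque, then $(B;H(E);R')$ simulates $(B;E;R)$ for every $B$ and $E$. Grosof's general transform is of this kind.

Our central lemma uses only one property of priorities, so we state it more generally.

**Definition 3 (Rules)**

A *rule* $C$ assigns to each set $A$ of profiles a subset $C(A)$, non-empty whenever $A$ is. It is *cumulative* if $C(A)\subseteq A'\subseteq A$ implies $C(A')=C(A)$.

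A rule may take the place of $R$ in a theory. For each input, the preferred models are then those whose profiles $C$ selects from the profiles of all the models.

Taking maximal elements in a finite partial order is cumulative, because every non-maximal element lies below a maximal one. We identify $R$ with the rule that takes $\preceq_R$-maximal profiles.

Finally, encode a 3-CNF on $n$ variables by one bit for each of the $(2n)^3$ triples of literals. Let $\mathrm{sat}(n)$ be the least size of a formula that decides satisfiability from these bits. The Cook–Levin reduction puts the bits of an instance only into unit clauses. So $\mathrm{sat}(n)$ is polynomially bounded iff NP ⊆ P/poly, for circuit size, and iff NP ⊆ NC¹/poly, for tree size.

## 3 HIDING PROFILES BEHIND LOCKS

Two examples show the obstacle and the way past it.

### Example 4 (Two Defaults)

Let $P_1$ outrank $P_2$, so that $00\prec01\prec10\prec11$. Grosof's transform gives the parallel defaults $P_1\vee P_2$, $P_1$ and $P_1\wedge P_2$. Any opaque transform to a parallel order needs three defaults, since each step must make a further one true.

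A simulation needs none if size is ignored: its base can be the circumscription itself. Thus a lower bound for simulations has to involve computation.

### Example 5 (Four Locks)

Attach to each of the four profiles a satisfiability instance, described by input letters. Let the base admit a profile only together with a solution of its instance.

If two instances are uniquely solvable and the others are unsolvable, a simulation must compare the two resulting models correctly. If all four are uniquely solvable, it is obliged only to single out $11$. But a small simulation, shown two models, should be unable to tell whether the other two instances are solvable. It must then compare every pair correctly even when all four models are present. So it needs three parallel defaults after all.

For $k$ defaults we cannot afford one instance per profile. We let each profile require a different *set* of instances.

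**Definition 6 (Test Theory)**

Let $V(L,Y)$ be a CNF. Call an assignment $v$ to $L$ a *lock*, and any $y$ with $V(v,y)$ a *key* for it. A lock is *open* if it has exactly one key, and *dead* if it has none.

Fix $k$ and a constant $t\ge 2$. A *pattern* is a conjunction of $t$ literals over $P_1,\dots,P_k$, with repetitions allowed. There are $K=(2k)^t$ patterns. Give each pattern $\gamma$ its own copies $L_\gamma,Y_\gamma$ of $L,Y$.

For a rule $C$, the *test theory* $T(C,t,V)$ has the $L_\gamma$ as inputs, the defaults $P_1,\dots,P_k$, the rule $C$, and the base

$$\bigwedge_\gamma\ \big[\gamma\supset V(L_\gamma,Y_\gamma)\big]\wedge\big[\neg\gamma\supset (Y_\gamma=0\cdots0)\big].$$

This base can be written as a CNF of size $O(K|V|)$. It has three properties.

- **(L1)** If every pattern true at $p$ has an open lock in $u$, then there is exactly one model with profile $p$. Call it $x_p(u)$. It depends only on the locks of those patterns.
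- **(L2)** If some pattern true at $p$ has a dead lock, then no model has profile $p$.
- **(L3)** If $1\le|A|\le t$ and $r\notin A$, then some pattern is true at $r$ and false throughout $A$.

The first two are immediate. For (L3), choose for each $p\in A$ a literal true at $r$ and false at $p$, and conjoin these, repeating one if necessary.

## 4 LIFTING RESULTS, GENERAL CASE

It is convenient to let the simulating theory depend arbitrarily on the input.

**Definition 7 (Families and Probes)**

A *simulating family* for $T=T(C,t,V)$ assigns to each $u$ an input-free theory $T'_u=(B'_u;W_u;C'_u)$, with $C'_u$ cumulative, and a tuple $G_u$. Write $\hat x=(x,G_u(x))$. We require that the preferred models of $T'_u$ be exactly the $\hat x$ with $x\in T[u]$.

For a set $S$ of assignments to $X$, define $\mathrm{sel}_u(S)$ as follows. Discard each $x\in S$ for which $\hat x$ falsifies $B'_u$. Apply $C'_u$ to the profiles $W_u(\hat x)$ of the survivors. Keep the survivors whose profiles are selected.

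A *probe* is a Boolean function of a single lock. It is specified by a pattern, values for the locks of all other patterns, and sets $I\subseteq S$ with $|S|\le t$. It uses its argument to complete the input $u$, and returns 1 iff $\mathrm{sel}_u(S)=I$.

Let $\mathcal O$ be a distribution on open locks and $\mathcal D$ a distribution on dead locks. The pair *$\varepsilon$-fools* a function $F$ if

$$\Pr_{v\sim\mathcal D}[F(v)=1]-\Pr_{v\sim\mathcal O}[F(v)=1]<\varepsilon .$$

**Lemma 8 (Extraction)**

Take a simulating family for $T(C,t,V)$, and put $\varepsilon=1/(K2^{kt})$. Suppose that one pair $(\mathcal O,\mathcal D)$ $\varepsilon$-fools all its probes. Then there is an input $u^*$, with all locks open, for which the map

$$H(p)=W_{u^*}\big(x_p(u^*),\,G_{u^*}(x_p(u^*))\big)$$

satisfies

$$p\in C(A)\quad\text{iff}\quad H(p)\in C'_{u^*}(H(A))\qquad\text{whenever } p\in A,\ |A|\le t. \tag{1}$$

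**Proof**: We first show that, for every $u$,

$$T[u]\subseteq S\quad\text{implies}\quad \mathrm{sel}_u(S)=T[u]. \tag{2}$$

Let $Q$ be the set of profiles of all models of $B'_u$. Let $Q'$ be the set of profiles of the survivors from $S$. Every member of $C'_u(Q)$ is the profile of a preferred model, which is $\hat x$ for some $x\in T[u]\subseteq S$. Hence $C'_u(Q)\subseteq Q'\subseteq Q$, and cumulativity gives $C'_u(Q')=C'_u(Q)$. So $x\in S$ is kept iff $\hat x$ is preferred in $T'_u$, i.e., iff $x\in T[u]$. This proves (2).

Now fix a set $A$ of source profiles with $1\le|A|\le t$. Call a pattern *used* if it is true at some member of $A$. Say that an input $u$ whose used locks are open *passes* $A$ if

$$\mathrm{sel}_u\big(\{x_p(u):p\in A\}\big)=\{x_p(u):p\in C(A)\}.$$

Draw the locks independently, the used ones from $\mathcal O$ and the others from $\mathcal D$. By (L1)–(L3), the models of the source base are exactly the $x_p(u)$ with $p\in A$. Hence $T[u]=\{x_p(u):p\in C(A)\}$. By (2), $u$ passes $A$ with probability 1.

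Switch the unused locks from $\mathcal D$ to $\mathcal O$, one at a time. To analyze one switch, condition on all the other locks. By (L1), the assignments $x_p(u)$ for $p\in A$ are then constants. So passing $A$ is a probe of the lock being switched, and its probability falls by less than $\varepsilon$. There are at most $K$ switches. Thus, when every lock is drawn from $\mathcal O$, the probability of failing $A$ is less than $K\varepsilon=2^{-kt}$.

This final distribution is the same for every $A$, and there are at most $2^{kt}$ sets $A$. Therefore some $u^*$ in its support passes them all.

Since $C(\{p\})=\{p\}$, passing the singletons shows that no $x_p(u^*)$ is discarded for falsifying $B'_{u^*}$. Given this, passing $A$ is exactly statement (1). □

Next we supply the distributions, by a standard combination of minimax and isolation. They need not be efficiently samplable.

**Lemma 9 (Hard Locks)**

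For each $n\ge2$ there is a CNF $V_n$ of size $n^{O(1)}$ with the following property. For all $\sigma\ge1$ and $0<\varepsilon\le1$, either some pair $(\mathcal O,\mathcal D)$ $\varepsilon$-fools every formula of size at most $\sigma$, or

$$\mathrm{sat}(n)\le (n\sigma/\varepsilon)^{O(1)}.$$

**Proof**: We use the theorem of [Valiant and Vazirani, 1986]. There is a distribution on systems of at most $n+1$ parity equations such that, for every non-empty subset of $\{0,1\}^n$, exactly one member solves the system with probability $\Omega(1/n)$.

Each such system can be written in 3-CNF, with uniquely determined letters for partial sums. Let $Y$ have enough letters for this, $O(n^2)$ in all, and let the encoding force any unused ones to be false. Put

$$V_n=\bigwedge_\kappa\ (L_\kappa\supset\kappa),$$

where $\kappa$ ranges over all 3-clauses on $Y$. A lock is now a 3-CNF, and a key is a solution of it.

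Suppose that no fooling pair exists. Consider the finite zero-sum game in which one player picks a function $F$ of size at most $\sigma$, and the other picks an open lock $v$ and a dead lock $v'$. The first player receives $F(v')-F(v)$.

Against any mixed strategy of the second player, some $F$ earns at least $\varepsilon$. Otherwise the two marginals of that strategy would be a fooling pair. By the minimax theorem, there is a distribution on $F$ whose mean $a(v)=\mathbb E\,F(v)$ satisfies $a(v')-a(v)\ge\varepsilon$ for all dead $v'$ and open $v$.

By Hoeffding's inequality and a union bound, some sample of $O(|L|/\varepsilon^2)$ functions approximates $a$ within $\varepsilon/3$ on all $2^{|L|}$ locks. Thresholds have polynomial tree size. So there is a formula $F^*$ of size $(n\sigma/\varepsilon)^{O(1)}$ that accepts all open locks and rejects all dead ones.

There are $2^{O(n^3)}$ 3-CNFs $\varphi$ on $n$ variables. By another union bound, some list of $O(n^4)$ parity systems contains, for each satisfiable $\varphi$, a system that leaves exactly one solution. Conjoining $\varphi$ with a system on the list gives a lock, each of whose bits is a constant or a bit of $\varphi$. If $\varphi$ is satisfiable, one of these locks is open. If not, all are dead. The disjunction of $F^*$ over these locks decides satisfiability. □

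**Theorem 10 (Lifting)**

There is a constant $c$ with the following property. For every priority order $R$ on $k\ge1$ defaults and every $n\ge2$, there is a theory $T_{R,n}$ with order $R$, atomic defaults, a CNF base, and size at most $(kn)^c$. If $T_{R,n}$ has a simulation of size $s$ with priority order $R'$, then

1. there is an opaque transform from $R$ to $R'$ of size $O(s^2)$; or
2. $\mathrm{sat}(n)\le(2^k ns)^c$.

**Proof**: Let $T_{R,n}=T(R,2,V_n)$. Substituting each $u$ into the simulation gives a simulating family.

Its probes have size $O(s^3)$. Indeed, substituting $G$ into $B'$ and $W$ costs $O(s^2)$. A probe evaluates the results at no more than two constant assignments, and compares the two profiles. The definition of $\prec_{R'}$ mentions each default $O(s)$ times.

Apply Lemma 9 with $\sigma=O(s^3)$ and $\varepsilon=1/(4k^24^k)$. Either alternative 2 holds, or Lemma 8 gives a map $H$ satisfying (1). In the latter case, take $A=\{p,q\}$:

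$$p\prec_R q\iff p\text{ is not maximal in }A\iff H(p)\text{ is not maximal in }H(A)\iff H(p)\prec_{R'}H(q).$$

It remains to bound the size of $H$. The keys of $u^*$ are constants. So, as a function of $p$, each coordinate of $x_p(u^*)$ is a letter $P_i$, a pattern, or the constant 0. Substituting these into $G_{u^*}$ and $W_{u^*}$ gives $H$ in size $O(s^2)$. □

**Remarks:**

The extracted transform has the *same* order $R'$ as the simulation, and so the same number of defaults.

The theories $T_{R,n}$ have the most familiar form. Renaming $P_i$ as $\neg ab_i$ makes each a prioritized minimization of letters over a set of clauses.

**Corollary 11 (Opaque Transforms Are Optimal)**

(a) Suppose that $\mathrm{sat}(n)\ge2^{n^\delta}$ for some $\delta>0$ and all large $n$. Then, for all classes of orders, $\mathcal R$ reduces to $\mathcal R'$ iff it does so opaquely.

(b) Suppose only that $\mathrm{sat}(n)$ is not polynomially bounded. If a single order $R$ reduces to $\mathcal R'$, then $R$ has an opaque transform to a member of $\mathcal R'$.

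**Proof**: (a) An opaque reduction is a reduction. Conversely, a reduction gives simulations of $T_{R,n}$ of size $s=(kn)^{O(1)}$. Take $n=\lceil k^{2/\delta}\rceil+n_0$, for a large constant $n_0$. Then $(2^kns)^c=2^{O(n^{\delta/2})}<\mathrm{sat}(n)$. So alternative 1 holds, with size polynomial in $k$.

(b) Here $k$ is constant and $s=n^{O(1)}$. So alternative 2 fails for some $n$. □

In (b), let $\mathcal R'$ be the parallel orders on at most $m$ defaults. We see that, under the hypothesis of (b), polynomial-size simulations cannot save even one default in the worst case over the best opaque transform.

## 5 THE CONCISENESS OF PRIORITIES

To apply the theorem we need bounds for opaque transforms. Elementary order theory suffices. Part (c) below is the standard example of [Dushnik and Miller, 1941].

**Lemma 12 (Opaque Bounds)**

(a) An opaque transform from a chain of $k$ defaults to a parallel order has at least $2^k-1$ defaults.

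(b) An opaque transform from two columns of $\ell\ge2$ defaults each to a layered order has at least $2^\ell-2$ defaults.

(c) For $w\ge2$, there is no opaque transform from $w+1$ parallel defaults to an order with at most $w$ columns.

**Proof**: (a) The $2^k$ profiles form a chain. Each step strictly enlarges the set of true target defaults.

(b) Profiles are pairs of integers below $M=2^\ell$. Put $a_i=(i+1,i)$ and $b_i=(i,i+2)$, and consider the sequence

$$z_0,z_1,z_2,\ldots\ =\ a_0,\ b_0,\ a_1,\ b_1,\ \dots,\ b_{M-3},\ a_{M-2}.$$

It has at least five members. Two distinct members are incomparable exactly when they are adjacent in the sequence.

Take the first target layer on which the $H(z_j)$ do not all agree. Group the $z_j$ by their values on that layer. Comparisons between different groups are decided on that layer. Hence a point outside a group is adjacent to all of its members or to none.

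Suppose a group has more than one member. It is not the whole sequence, so some outside point $z_j$ is adjacent to a member, and thus to all members. The group must be $\{z_{j-1},z_{j+1}\}$. At least one of $z_{j-2},z_{j+2}$ exists, and it is adjacent to just one member. This is a contradiction.

So all groups are singletons, and this one layer decides every comparison in the sequence. The chain $a_0\prec\dots\prec a_{M-2}$ forces it to contain at least $M-2$ defaults.

(c) Let $e_i$ be the profile with only default $i$ true, and $f_i$ the one with only default $i$ false. For $j\ne i$ we have $e_i\prec f_j$ and $f_i\not\prec f_j$, so $H(e_i)\ne H(f_i)$. Also $H(e_i)\not\prec H(f_i)$. Hence $H(e_i)$ exceeds $H(f_i)$ in some column. Two indices $i\ne j$ must share such a column. In that column,

$$H(e_i)>H(f_i)\ge H(e_j)>H(f_j)\ge H(e_i),$$

which is impossible. □

**Theorem 13 (Conciseness)**

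With reduction as in Definition 2, the following are equivalent.

(a) $\mathrm{sat}(n)$ is polynomially bounded. That is, NP ⊆ P/poly for circuit size, or NP ⊆ NC¹/poly for tree size.

(b) Parallel orders reduce to the order with no defaults.

(c) Total orders reduce to parallel orders.

(d) Two-column orders reduce to layered orders.

(e) For some $w\ge2$, the parallel order on $w+1$ defaults reduces to orders with at most $w$ columns.

**Proof**: Assume (a). The statement $x\notin T[u]$ is an NP predicate of $T,u,x$, and so has polynomial size. Hard-wire $T$, negate, and use the result as the base, with no defaults. This gives (b)–(e).

Clearly (b) implies (e). Corollary 11(b) and Lemma 12(c) show that (e) implies (a).

Assume (c). There is a constant $b$ such that, for chains $R$ of length $k\le n$, the theory $T_{R,n}$ has a parallel simulation of size $s\le n^b$. For large $n$, take $k=\lceil b\log_2n\rceil+2$. The simulation has at most $s<2^k-1$ defaults. Lemma 12(a) therefore excludes alternative 1 of Theorem 10. Since $2^k=O(n^b)$, alternative 2 gives (a).

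Assume (d). Argue in the same way with two columns of length $\lceil b\log_2n\rceil+2$, using Lemma 12(b). □

**Remarks:**

The equivalence of (b) and (c) makes Grosof's comparison exact for simulations. Many degrees of confidence reduce concisely to two if and only if two reduce concisely to one. If (a) fails, then (e) also gives an infinite conciseness hierarchy, by number of columns.

Under the hypothesis of Corollary 11(a), the gap is exponential and the count is exact. Take a chain of length $k$, with $k$ large, and $n=\lceil k^{3/\delta}\rceil$. The theory $T_{R,n}$ has size polynomial in $k$, and alternative 2 fails for $s\le2^{k^2}$. So every parallel simulation of size at most $2^{k^2}$ has at least $2^k-1$ defaults. This is the number that Grosof's transform produces.

## 6 SPECIAL CASE: CLAUSAL AND BOUNDED-DEPTH THEORIES

Knowledge bases are commonly written as clauses. For such targets no complexity hypothesis is needed.

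A simulation has *depth* $d$ if $B'$, $W$ and $G$ have at most $d$ levels of unbounded conjunctions and disjunctions. Negations are not counted. CNF and DNF have depth 2.

We use two standard consequences of the switching lemma [Håstad, 1987]; see also [Beame, 1994]. For every $d$ there is $\eta>0$ such that the following hold for all large $n$.

- **(H1)** A depth-$d$ formula of size at most $2^{n^\eta}$ accepts a random $n$-bit string of even parity, and one of odd parity, with probabilities differing by at most $2^{-n^\eta}$.
- **(H2)** For any collection of depth-$d$ formulas on $n$ letters with total size at most $2^{n^\eta}$, some partial assignment leaves $f\ge1$ letters free and gives every formula a decision tree of depth less than $f/2$.

Let $V_n^\oplus$ be the linear-size CNF saying that $Y_1\equiv L_1$, that $Y_i\equiv(Y_{i-1}\oplus L_i)$ for $2\le i\le n$, and that $Y_n$ holds. Locks of odd parity are open, and the others are dead.

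**Theorem 14 (Unconditional Lifting)**

For every $d\ge1$ there is $\delta\in(0,1)$ such that the following holds for all large $n$. Let $R$ have $k\le n^\delta$ defaults. If $T(R,2,V_n^\oplus)$ has a depth-$d$ simulation of size $s\le2^{n^\delta}$ with order $R'$, then there is an opaque transform from $R$ to $R'$ of depth $O(d)$ and size $O(s^2)$.

**Proof**: The probes in the proof of Theorem 10 have depth $2d+O(1)$ and size $O(s^3)$. Take $\eta\le1$ for that depth, and put $\delta=\eta/2$. For large $n$, the probes have size at most $2^{n^\eta}$, and $2^{-n^\eta}<1/(4k^24^k)$.

By (H1), the uniform distributions on odd and on even locks satisfy the hypothesis of Lemma 8. Construct $H$ as in Theorem 10. Its depth is $2d+O(1)$. □

**Theorem 15 (Unconditional Conciseness)**

For every $d\ge1$ there are $\alpha>0$ and theories of arbitrarily large size $N$, with CNF bases and atomic defaults, of each of the following kinds.

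(a) The order has two layers, and every parallel simulation of depth $d$ has size at least $2^{N^\alpha}$.

(b) The order has two columns, and every layered simulation of depth $d$ has size at least $2^{N^\alpha}$.

**Proof**: Use $T(R,2,V_n^\oplus)$ with $k=2\lfloor n^\delta/2\rfloor$. Its size is $N=O(n^3)$. A simulation of size $s>2^{n^\delta}$ already meets the bound. Otherwise Theorem 14 gives an opaque transform $H$ of bounded depth and size $O(s^2)$. It suffices to show that $H$ has size $2^{k^{\Omega(1)}}$.

For (b), take two columns of length $k/2$ and use Lemma 12(b).

For (a), let $k-1$ unranked defaults all outrank the last one. Write profiles as $(p,b)$, with $b$ the last bit. Suppose that $H$ is small enough for (H2) to apply to all the formulas $H_i(\cdot,0)$ and $H_i(\cdot,1)$. Take any $p$ extending the partial assignment that (H2) provides.

Since $(p,0)\prec(p,1)$, some $i$ has $H_i(p,0)=0$ and $H_i(p,1)=1$. On $p$, the two corresponding decision trees together query fewer than $f$ letters. So some free letter can be flipped without changing either value. Let $p^-$ and $p^+$ be $p$ with this letter false and true, respectively.

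Then $(p^-,1)\prec(p^+,0)$. Yet $H_i(p^-,1)=1$ and $H_i(p^+,0)=0$, which is impossible for a parallel target. Hence $H$ has size $2^{k^{\Omega(1)}}$. □

## 7 MORE IMPLICATIONS OF THE LIFTING RESULT

### 7.1 FRONT-END ALGORITHMS

Grosof's practical proposal is to run a transform ahead of an existing inference procedure. For such algorithms, fixed letters play no role in the lower bound.

**Theorem 16 (Polynomial-Time Transforms)**

Measure size by circuits. Suppose that a polynomial-time algorithm maps every input-free theory with order in $\mathcal R$ to a simulation, including its tuple $G$, with order in $\mathcal R'$. Then, for every $R\in\mathcal R$ and $n\ge2$, either $R$ has an opaque transform of size $(kn)^{O(1)}$ to a member of $\mathcal R'$, or $\mathrm{sat}(n)\le(2^kn)^{O(1)}$.

In particular, such an algorithm from total to parallel orders, or from two-column to layered orders, implies NP ⊆ P/poly.

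**Proof**: Substitute $u$ into $T_{R,n}$ and run the algorithm. This defines a simulating family. A probe can be evaluated by running the algorithm and then evaluating its output. So probes have circuits of size $(kn)^{O(1)}$.

Apply Lemmas 9 and 8 as in Theorem 10. The target order is the one that the algorithm outputs on $u^*$. For the last claim, choose $k=\Theta(\log n)$ as in Theorem 13. □

### 7.2 OTHER FORMALISMS

Lemma 8 applies to any cumulative target. This includes maximizing the number, or the total weight, of satisfied defaults.

**Theorem 17 (Lifting for Rules)**

Fix $t\ge2$, and let $C$ be any rule on $k$ defaults. Suppose that $T(C,t,V_n)$ has a simulation of size $s$ with a cumulative rule $C'$. Suppose also that selection by $C'$ from at most $t$ listed profiles is computable in size $s'$. Then either some $H$ of size $O(s^2)$ satisfies (1) with the rule $C'$, or $\mathrm{sat}(n)\le(2^knss')^{O(1)}$.

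**Proof**: A probe splits into at most $2^t$ cases, according to which assignments satisfy $B'$, and applies $C'$ in each case. It therefore has size $(ss')^{O(1)}$. Apply Lemmas 9 and 8, and bound the size of $H$ as in Theorem 10. □

Grosof asks how circumscription's priorities compare with those of [Brewka, 1989]. Brewka's rule selects a profile when it is lexicographically greatest under *some* linear extension of $R$.

**Corollary 18 (Preferred Subtheories)**

Unless $\mathrm{sat}(n)$ is polynomially bounded, there are four-default theories under Brewka's rule that have no polynomial-size simulations in prioritized circumscription. This holds whatever number of defaults and whatever order the simulations use.

**Proof**: Let 1 outrank 2, and let 3 outrank 4. Put $p=0101$, $q=1000$ and $r=0010$.

The extension $3,4,1,2$ selects $p$ from $\{p,q\}$. The extension $1,2,3,4$ selects $p$ from $\{p,r\}$. No extension selects $p$ from $\{p,q,r\}$, since each begins with 1 or 3.

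In a partial order, an element maximal in both pairs is maximal in the triple. So (1) cannot hold with $t=3$. Apply Theorem 17 with $k=4$. □

### 7.3 THE ROLE OF THE RESTRICTIONS

Suppose we asked only that the target's preferred models *project* onto the source's, with no tuple $G$. The picture then changes.

**Observation 19 (Unconstrained New Letters)**

Under this weaker requirement, every theory has a polynomial-size layered counterpart. If the inputs may also be allowed to vary, it has a polynomial-size parallel counterpart.

**Proof**: For the first claim, add letters $Q_1,\dots,Q_k$, and put all their literals in a top layer. Next put the single default $Q\preceq_R E$. Then list the $E_i$ along a linear extension of $R$, one per layer.

For each value of $Q$, the winners are lexicographically greatest in an upward-closed set of models. So they are preferred in the source. Conversely, each preferred model wins when $Q$ equals its profile.

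For the second claim, we may assume that $B$ is satisfiable. Let $Z=U\cup X$, and fix one preferred assignment $z^*$. Write $Z^1<Z^2$ for "same inputs, and $Z^2$ has a strictly better profile". With new letters $g,Z^1,Z^2$, take the base

$$\big(\neg g\wedge B(Z)\wedge Z^1=Z\big)\ \vee\ \big(g\wedge Z=z^*\wedge B(Z^2)\wedge Z^1<Z^2\big).$$

The parallel defaults are $g$ and all literals over $Z^1$. A value of $Z^1$ that is dominated by a model contributes only $Z=z^*$. An undominated value contributes itself if it satisfies $B$, and nothing otherwise. □

Thus some restriction on new letters is necessary for separating non-layered from layered priorities. The two restrictions cannot both be dropped when separating priorities from parallel defaults.

## 8 CONTRAST WITH OTHER APPROACHES

**CONCISENESS OF NON-MONOTONIC FORMALISMS:** [Gogic et al., 1995] and [Cadoli et al., 1997] separate circumscription from classical logic, under complexity hypotheses. The equivalence of (a) and (b) in Theorem 13 is essentially theirs.

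[Cadoli et al., 2000] compare formalisms through the compilability classes of model checking and inference. These classes do not distinguish prioritized from parallel circumscription. Their model-preserving reductions use a small circuit much like our $G$, but allow the target additional models outside its image. Simulations do not, and so preserve all conclusions about the old letters.

Work on preference languages, e.g., [Coste-Marquis et al., 2004], compares the sizes needed to represent a whole preorder. That corresponds to our opaque setting.

**COUNTING ORACLE QUERIES:** Computing a bit of the lexicographically greatest model is $\mathrm P^{\mathrm{NP}}$-complete [Krentel, 1988]. On the other hand, a model satisfying as many parallel defaults as possible is preferred. So a polynomial-time transform from total to parallel orders gives $\mathrm P^{\mathrm{NP}}=\mathrm P^{\mathrm{NP}[\log]}$.

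This familiar kind of argument has the merit of allowing arbitrary new letters. But we know of no way to derive the required separation from NP ⊄ P/poly. The argument also cannot distinguish layered from non-layered orders, and it gives no unconditional bound.

**SOURCES OF THE METHOD:** The closest result we know in complexity theory is that of [Dell et al., 2013]. They show that efficient non-uniform deterministic isolation of a satisfying assignment is possible iff NP ⊆ P/poly. [Kosub and Wagner, 2008] pursue a related theme for classes of NP-partitions: that inclusions should hold only for order-theoretic reasons.

Our ingredients are classical. Property (L3) is that of a superimposed, or cover-free, code [Kautz and Singleton, 1964]. Switching one lock at a time is the hybrid argument [Goldwasser and Micali, 1984]. Obtaining hard distributions by minimax and sampling follows [Lipton and Young, 1994]. What is new, to our knowledge, is their combination with cumulativity to extract an exact base-independent transform.

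## 9 SUMMARY; OPEN QUESTIONS

**SUMMARY:** A small simulation of the test theory contains an opaque transform, provided that satisfiability is hard enough or the depth is bounded. For simulations, it follows that priorities, and non-layered priorities, buy conciseness under exactly the hypothesis under which defaults do.

**OPEN QUESTIONS:** For total orders and parallel targets, we have not determined what happens when just one restriction of Definition 1 is dropped.

The first case is plain logical equivalence on the same letters, where the target may let the inputs vary and no time bound applies. Theorem 16 covers it only for polynomial-time transforms. The second case keeps the inputs fixed but allows unconstrained new letters. In both, a model can be defeated by a target model that no probe knows how to construct.
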